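# Coin-Flip Fisher Linear Discriminant Analysis: The Critical Class Separation for Random Sign Projections

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We ask whether a matrix of random signs compresses data for Fisher's Linear Discriminant (FLD) as well as a Gaussian matrix does.

The answer depends on the class separation $c$, and it changes at $c_*\approx3.04$. Below this value, the worst-case error of FLD in high dimensions decays with the projected dimension at exactly the Gaussian rate. Above it the decay is strictly slower, the hardest classes differ in just two features, and we find the worst-case error exactly. These results rest on a sharp inequality: every weighted sum $S$ of independent signs with unit variance satisfies
$$\mathrm E\,e^{-sS^2/2}\le\max\left\{(1+s)^{-1/2},\ \tfrac12(1+e^{-s})\right\}\qquad\text{for all } s\ge0 .$$
We also find the critical separation when the mean difference is spread over many features, and obtain optimal lower-tail exponents for sign-based Johnson–Lindenstrauss maps in two explicit ranges.

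**Categories and Subject Descriptors:** I.5.1 [Pattern Recognition]: Models—Statistical; G.3 [Probability and Statistics]

**General Terms:** Theory

**Keywords:** Random Projection, Linear Discriminant Analysis, Rademacher Sums, Khinchin Inequalities

## 1. INTRODUCTION

Random projections are often analysed with Gaussian entries and implemented with random signs, which are cheaper to generate, store and apply. For preserving distances up to a small distortion, the standard guarantees for the two are the same. A classifier, however, makes its mistakes when the projection nearly collapses the distance between two classes, and this is an event of large distortion.

In this paper we determine what the use of signs costs for FLD. In [6] Durrant and Kabán bound the average error of FLD after a Gaussian projection to $k$ dimensions. For two $c$-separated classes and a correct covariance model, their bound is
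$$(1+c^2/4)^{-k/2}.\tag{1.1}$$
They remark [6, Section 4.4.1] that sub-Gaussian entries, such as those of Achlioptas [1], would also do. But their proof evaluates the moment generating function of a squared projection at a *negative* argument, and there sub-Gaussianity gives no comparison with the Gaussian. So for which separations does (1.1) survive, and what replaces it when it fails?

Several lines of work come close to this question. In [1] Achlioptas controls the negative argument through the fourth moment, but no estimate based on that moment alone reaches the Gaussian value (see Section 4.7.2). In [13] Skorski and Temperoni find extremal moments of the distortion of sign projections. In [8] Gao and Qian prove sharp comparisons for sums of signs with a prescribed fourth moment. The classical Gaussian comparison of Eaton [7] covers test functions with a convex second derivative, which $e^{-sx^2/2}$ does not have. On the classification side, Kabán [10] replaces the ambient dimension in the analysis of compressed FLD by an effective dimension.

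The closest result in spirit is Haagerup's [9]. He shows that the normalised sum of signs minimising $\mathrm E|S|^p$, for $0<p<2$, switches from two equal terms to the Gaussian limit at $p\approx1.85$. That theorem concerns particular mixtures over $s$ of the functions $1-e^{-sx^2/2}$. We solve the extremal problem for each $s$ separately, which to our knowledge has not been done before. We borrow Haagerup's use of Hölder's inequality and the distribution function method of Nazarov and Podkorytov [12].

We find that the rate in (1.1) is correct for signs precisely when $c\le c_*\approx3.04$. For Achlioptas's sparse matrices it fails at every separation.

Sections 2 and 3 fix the setting. Section 4 proves the inequality and derives its consequences, and Section 5 lists what remains open. One integral inequality is proved in the appendix.

## 2. THE CLASSIFICATION PROBLEM

A query point is drawn from one of two equally likely classes $\mathcal N(\mu_0,\Sigma)$ and $\mathcal N(\mu_1,\Sigma)$ in $\mathbb R^d$, with $\Sigma$ positive definite. Write $v=\mu_1-\mu_0\ne0$. Following Dasgupta [5], the *separation* of the classes is
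$$c=\frac{\|v\|}{\sqrt{d\,\lambda_{\max}(\Sigma)}}.$$

The classifier is given the means and a positive definite model covariance $\hat\Sigma$, all fixed before the projection is drawn. Its error is thus the "estimated error" of [6], which leaves out the error of estimating the means. As in [6], the quality of $\hat\Sigma$ is measured by
$$g=\frac{4\lambda_{\max}(\hat\Sigma^{-1}\Sigma)\,\lambda_{\min}(\hat\Sigma^{-1}\Sigma)}{\big(\lambda_{\max}(\hat\Sigma^{-1}\Sigma)+\lambda_{\min}(\hat\Sigma^{-1}\Sigma)\big)^2}\in(0,1].$$

## 3. FISHER'S DISCRIMINANT UNDER SIGN PROJECTIONS

Let $R$ be a $k\times d$ matrix with rows $r_1,\dots,r_k$. Unless we say otherwise, its entries are independent uniform signs. Projected FLD assigns $x$ to class 1 when
$$(Rv)^T(R\hat\Sigma R^T)^{-1}R\Big(x-\frac{\mu_0+\mu_1}2\Big)>0 .$$
Redundant rows are deleted first, and ties are broken at random. The rule depends only on the row space of $R$, so the scale of the entries is irrelevant. We write $\mathcal E(R)$ for its error probability and $\mathcal E=\mathrm E_R\,\mathcal E(R)$ for the average.

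## 4. RESULTS

### 4.1 Roadmap

The main results are Theorem 4.6, the sharp inequality for sums of signs, and Theorem 4.7, its consequence for FLD.

**Table 1: Notation**

| Object | Symbol |
|---|---|
| Independent uniform signs | $\xi_i$ |
| Standard Gaussian variable and its distribution function | $Z$, $\Phi$ |
| Sum of signs, for a unit vector $a$ of any dimension | $S_a=\sum_i a_i\xi_i$ |
| Laplace transform of its square | $L_a(s)=\mathrm E\,e^{-sS_a^2/2}$ |
| Gaussian value | $G(s)=(1+s)^{-1/2}$ |
| Value at $a=(1,1)/\sqrt2$ | $B(s)=(1+e^{-s})/2$ |
| Larger of the two | $M(s)=\max\{G(s),B(s)\}$ |

The curves $G$ and $B$ meet where
$$(1+s)(1+e^{-s})^2=4.\tag{4.1}$$
The left side equals 4 at $s=0$, tends to infinity, and has a derivative with the sign of $e^s-1-2s$. So (4.1) has a unique positive root $s_*$, with $B<G$ on $(0,s_*)$ and $B>G$ beyond it. The left side is $3.994\ldots$ at $s=2.30$ and $4.004\ldots$ at $s=2.32$, so
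$$2.30<s_*<2.32 .$$
Numerically $s_*\approx2.3106$. The critical separation is $c_*=2\sqrt{s_*}$.

#### 4.1.1 Structure of proof

We first express the error of FLD through $L_a$. We then show that the bound $L_a\le G$ propagates downwards in $s$, while the bound $L_a\le B$ propagates upwards. This leaves only $s=s_*$. There, vectors with no dominant coordinate are handled by an integral inequality, and all others by a convexity argument in the plane.

### 4.2 Preliminaries: From the error of FLD to a Laplace transform

**Lemma 4.1** (after [6]). *Let $P$ be the orthogonal projector onto the row space of $R$, and let $\Delta_R=(Rv)^T(R\Sigma R^T)^{-1}Rv$. Then*
$$\mathcal E(R)\le\Phi\big(-\tfrac12\sqrt{g\Delta_R}\big),\qquad \Delta_R\ge\|Pv\|^2/\lambda_{\max}(\Sigma).$$
*The first is an equality if $\hat\Sigma=\Sigma$, and the second if $\Sigma=I$.*

*Proof.* If $Rv=0$ the error is $1/2$. Otherwise we may take the rows of $R$ orthonormal. With $w=(R\hat\Sigma R^T)^{-1}Rv$, the error is
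$$\Phi\Big(-\tfrac12\,w^TRv\big/\sqrt{w^TR\Sigma R^Tw}\Big).$$
By Kantorovich's inequality [6, Lemma 4.7], $(w^TRv)^2/(w^TR\Sigma R^Tw)\ge g_R\Delta_R$, where $g_R$ is the value of $g$ for the projected covariances. Moreover $g_R\ge g$ by [6, Lemma 4.9]. The second inequality follows from $R\Sigma R^T\preceq\lambda_{\max}(\Sigma)I$. The equality cases are immediate. ∎

In the next lemma the entries of $R$ may follow any law with mean 0, variance 1 and finite fourth moment $\kappa$. The transform $L_a$ is then defined with that law in place of signs.

**Lemma 4.2.** *Let $a=v/\|v\|$, and put*
$$J_a(s)=\frac1\pi\int_0^{\pi/2}L_a\Big(\frac{s}{\sin^2\phi}\Big)^k d\phi .$$
*Then*
$$\mathcal E-J_a\Big(\frac{g\|v\|^2}{4\operatorname{tr}\Sigma}\Big)\le\frac{k\sqrt{(\kappa+1)\operatorname{tr}\Sigma^2}}{\operatorname{tr}\Sigma}.$$
*If $\hat\Sigma=\Sigma$, the same bound holds for the absolute value of the left side.*

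*Proof.* Put $s=g\|v\|^2/(4\operatorname{tr}\Sigma)$. Craig's formula [4] states that
$$\Phi(-x)=\frac1\pi\int_0^{\pi/2}e^{-x^2/(2\sin^2\phi)}d\phi\qquad(x\ge0).$$
Since the rows are independent, it gives $J_a(s)=\mathrm E\,\Phi(-\sqrt s\,\|Ra\|)$.

Let $\eta$ be the operator norm of $R\Sigma R^T/\operatorname{tr}\Sigma-I$. Each entry of this matrix has mean zero and variance at most $(\kappa+1)\operatorname{tr}\Sigma^2/(\operatorname{tr}\Sigma)^2$. Hence $\mathrm E\eta$ is at most the claimed bound.

If $\eta\le1/2$, then $g\Delta_R/4$ and $s\|Ra\|^2$ agree to within a factor $e^{2\eta}$. The map $x\mapsto\Phi(-e^{x/2})$ is $\frac18$-Lipschitz, so
$$\big|\Phi(-\tfrac12\sqrt{g\Delta_R})-\Phi(-\sqrt s\|Ra\|)\big|\le\eta .$$
This also holds when $\eta>1/2$, because both terms lie in $[0,1/2]$. Take expectations and apply Lemma 4.1. ∎

### 4.3 Tools for sums of random signs

**Lemma 4.3** (Downward propagation). *Fix $n\ge1$ and $s_0>0$. Suppose $L_a(s_0)\le G(s_0)$ for all unit vectors $a$, of every dimension, with $\max_i a_i^2\le1/n$. Then $L_a(s)\le G(s)$ for the same vectors and all $0\le s\le s_0$.*

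*Proof.* Let $\lambda,\sigma>0$ with $\lambda^2+\sigma^2=1$. Integrating out $Z$ gives
$$\frac{\mathrm E\,e^{-s_0(\lambda S_a+\sigma Z)^2/2}}{G(s_0)}=\frac{L_a(s)}{G(s)},\qquad s=\frac{s_0\lambda^2}{1+s_0\sigma^2}.\tag{4.2}$$
Append $N$ coordinates equal to $\sigma/\sqrt N$ to the vector $\lambda a$. For large $N$ the hypothesis applies to the resulting unit vector. By the central limit theorem, the left side of (4.2) is therefore at most 1. As $\lambda$ ranges over $(0,1)$, $s$ ranges over $(0,s_0)$. ∎

The next lemma is an instance of the majorant method for Chebyshev systems [11].

**Lemma 4.4** (Upward propagation). *Let $U\ge0$ satisfy $\mathrm EU=1$ and $\mathrm Ee^{-s_0U/2}\le B(s_0)$, where $s_0>0$. Then $\mathrm Ee^{-sU/2}\le B(s)$ for all $s>s_0$. Equality requires $U\in\{0,2\}$ almost surely.*

*Proof.* Let
$$h(u)=\alpha+\beta u+\gamma e^{-s_0u/2}-e^{-su/2}.$$
Choose $\gamma$ so that $\int_0^2uh''(u)\,du=0$. This forces $\gamma>0$. Then choose $\alpha,\beta$ so that $h(2)=h'(2)=0$. Taylor's formula at 2 gives $h(0)=0$.

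The function $h''$ changes sign exactly once, from negative to positive. By the choice of $\gamma$, it does so at some $u_0\in(0,2)$. On $[u_0,\infty)$, $h$ is strictly convex with a double zero at 2. On $[0,u_0]$ it is strictly concave with nonnegative end values. So $h\ge0$ on $[0,\infty)$, with zeros only at 0 and 2. Consequently
$$\mathrm Ee^{-sU/2}\le\alpha+\beta+\gamma B(s_0)=B(s)+\tfrac12\big(h(0)+h(2)\big)=B(s),$$
and equality requires $h(U)=0$. ∎

For real $p>0$ define
$$I(p,s)=\mathrm E\,\big|\cos\big(Z\sqrt{s/p}\big)\big|^p .$$
Since $e^{-x^2/2}=\mathrm Ee^{ixZ}$, Hölder's inequality with exponents $a_i^{-2}$ gives
$$L_a(s)=\mathrm E\prod_i\cos(a_i\sqrt s\,Z)\le\prod_{i:\,a_i\ne0}I(a_i^{-2},s)^{a_i^2}.\tag{4.3}$$
For even $n$, the first equality shows that $I(n,s)=L_a(s)$ when $a$ has $n$ equal coordinates. In particular $I(2,s)=B(s)$.

**Lemma 4.5** (Integral inequality). *Let $s\ge9/4$ and $n\ge1$, and suppose $I(n,s)\le G(s)$. Then $I(p,s)\le G(s)$ for all real $p\ge n$. Hence, by (4.3), $L_a(s)\le G(s)$ whenever $\max_i a_i^2\le1/n$.*

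This is an analogue of Ball's integral inequality [2]. Its proof is in the appendix.

### 4.4 Main result: The sharp bound for sign projections

**Theorem 4.6.** *For every $s\ge0$,*
$$\sup_a L_a(s)=M(s)=\begin{cases}(1+s)^{-1/2},&s\le s_*,\\[2pt] \tfrac12(1+e^{-s}),&s\ge s_*,\end{cases}$$
*where the supremum is over unit vectors of all dimensions. For $s>s_*$ the maximisers are exactly the vectors with two nonzero coordinates, equal in magnitude.*

*Proof.* The value $B(s)$ is attained, and $G(s)$ is approached by the central limit theorem. For the upper bound, by Lemmas 4.3 and 4.4 it is enough to prove that
$$L_a(s_*)\le G(s_*)=B(s_*)\qquad\text{for all }a.\tag{4.4}$$

**Step 1.** *All $a_i^2\le1/2$.* We have $s_*>9/4$ and $I(2,s_*)=G(s_*)$. So Lemma 4.5 with $n=2$ gives (4.4).

**Step 2.** *Some coordinate, say the first, has $a_1^2>1/2$.* Write $S_a=a_1\xi_1+\sigma W$, where $\sigma^2=1-a_1^2$ and $W$ is a sum of signs with unit variance, independent of $\xi_1$. If $\sigma=0$, take any such $W$. Put $t=s_*/2\in(1.15,1.16)$ and
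$$K(x,y)=\mathrm E\Big[e^{-tx(W^2-1)/2}\cosh(tyW)\Big].$$
Averaging over $\xi_1$ gives
$$L_a(s_*)=e^{-t}K\big(x,\sqrt{x(2-x)}\big),\qquad x=2\sigma^2\in[0,1).$$
Since $B(s_*)=e^{-t}\cosh t$, we must show that $K\le\cosh t$ on this quarter circle.

The function $K$ is a positive combination of exponentials of linear functions, so it is convex. It is also nondecreasing in $y\ge0$. We bound it at three points.

(i) The number $e^{-t}K(1,1)$ is the transform at $s_*$ of $(\xi_1+W)/\sqrt2$. All squared coefficients of this sum are at most $1/2$. By Step 1, $K(1,1)\le\cosh t$.

(ii) Let $x_0=\tanh t$, and note that $x_0<5/6$. The function $u\mapsto\log\cosh(t\sqrt u)$ is concave, because $\tanh(z)/z$ decreases. Its derivative at $u=1$ is $tx_0/2$. Hence
$$\cosh(tW)\le e^{tx_0(W^2-1)/2}\cosh t,$$
and so $K(x_0,1)\le\cosh t$.

(iii) Since $\mathrm E\cosh(zW)\le e^{z^2/2}$,
$$K(0,0.9)\le e^{0.405\cdot1.16^2}<1.73<\cosh1.15<\cosh t .$$

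By convexity, $K\le\cosh t$ on the broken line through $(0,0.9)$, $(x_0,1)$ and $(1,1)$. By monotonicity in $y$, it remains to check that the quarter circle lies below this line. That is clear for $x\ge x_0$. For $x\le x_0$,
$$\sqrt{x(2-x)}\le1-\tfrac12(1-x)^2\le0.9+0.12x\le0.9+0.1\,x/x_0 .$$
With $z=1-x$, the middle inequality reads $z^2/2-0.12z+0.02\ge0$, and this quadratic has negative discriminant. This proves (4.4).

**Step 3.** *Equality for $s>s_*$.* By Lemma 4.4, equality forces $S_a\in\{0,\pm\sqrt2\}$. Then $\sum_i|a_i|=\sqrt2$. Flipping one sign in this sum shows that every nonzero $|a_i|$ equals $1/\sqrt2$. ∎

We now return to FLD. Let $e_k(c)$ be the limit, as $d\to\infty$, of the supremum of $\mathcal E$ over all problems in $\mathbb R^d$ with separation $c$ and $\hat\Sigma=\Sigma$. The proof below shows that this limit exists.

**Theorem 4.7.** *Let $R$ be a $k\times d$ matrix of independent signs.*

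*(a) Let $\theta=(d/k)(1-e^{-k/d})$, so that $1-k/(2d)\le\theta\le1$. For all $k,d,\Sigma$ and $\hat\Sigma$,*
$$\mathcal E\le\max\left\{\Big(1+\frac{\theta gc^2}4\Big)^{-k/2},\ \Big(\frac{1+e^{-\theta gc^2/4}}2\Big)^{k}\right\}.$$

*(b) For all $k$ and $c$,*
$$\frac{M(c^2/4)^k}{\sqrt{2\pi(k+1)}}\le e_k(c)\le\frac{M(c^2/4)^k}2 .$$

*(c) For all $k$ and all $c\ge c_*$,*
$$e_k(c)=2^{-k}\sum_{j=0}^k\binom kj\,\Phi\big(-c\sqrt{j/2}\big).$$
*This is the limiting error for spherical classes whose means differ by equal amounts in exactly two features.*

*Proof.* (a) Put $a=v/\|v\|$ and $s=gc^2/4$. By Lemma 4.1 and the bound $\Phi(-x)\le\frac12e^{-x^2/2}$,
$$\mathcal E\le\tfrac12\,\mathrm E\,e^{-sd\|Pa\|^2/2}.$$

The rows of $R$ are not orthogonal, so we estimate $\|Pa\|$ by the randomised Kaczmarz iteration [14]. Let
$$z_0=a,\qquad z_j=z_{j-1}-\langle r_j,z_{j-1}\rangle\, r_j/d .$$
Put $S_j=\langle r_j,z_{j-1}/\|z_{j-1}\|\rangle$, using $a$ as the unit vector if $z_{j-1}=0$. Let $T=\sum_{j\le k}S_j^2$. The vector $a-z_k$ lies in the row space and $\|r_j\|^2=d$, so
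$$1-\|Pa\|^2\le\|z_k\|^2=\prod_{j\le k}(1-S_j^2/d)\le e^{-T/d}.$$
The function $T\mapsto d(1-e^{-T/d})$ is concave and increasing, and it equals $\theta k$ at $T=k$. Hence $d\|Pa\|^2\ge\theta\min(T,k)$.

Given the earlier rows, each $S_j$ is a sum of signs with unit variance. Applying Theorem 4.6 once per row gives $\mathrm Ee^{-\theta sT/2}\le M(\theta s)^k$. Also $e^{-\theta s/2}\le G(\theta s)$. Therefore
$$\mathcal E\le\tfrac12\big(\mathrm Ee^{-\theta sT/2}+e^{-\theta sk/2}\big)\le M(\theta s)^k .$$

(b) Now put $s=c^2/4$. By Lemma 4.1, for a given direction $a$ and separation $c$, the error is largest when $\Sigma=I$. By Lemma 4.2 it is then within $k\sqrt{2/d}$ of $J_a(s)$. The supremum of $J_a(s)$ over $a\in\mathbb R^d$ is nondecreasing in $d$, so
$$e_k(c)=\sup_aJ_a(s).\tag{4.5}$$
The upper bound follows from Theorem 4.6, because $M$ is decreasing.

For the lower bound, let $N$ be whichever of $G$ and $B$ is larger at $s$. It is a pointwise limit of transforms $L_a$, so
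$$e_k(c)\ge\frac1\pi\int_0^{\pi/2}N(s/\sin^2\phi)^k\,d\phi .$$
Both $G$ and $B$ satisfy $-uN'(u)/N(u)\le1/2$ for all $u>0$. Hence $N(s/\sin^2\phi)\ge N(s)\sin\phi$. The result follows from Wallis's estimate $\int_0^{\pi/2}\sin^k\phi\,d\phi\ge\sqrt{\pi/(2k+2)}$.

(c) The integral $J_a(s)$ involves $L_a$ only at arguments that are at least $s\ge s_*$. By Theorem 4.6, $a=(1,1)/\sqrt2$ maximises all of these at once, so it attains the supremum in (4.5). For this vector, $\|Ra\|^2$ is twice a $\mathrm{Binomial}(k,1/2)$ variable. Substituting into $J_a(s)=\mathrm E\Phi(-\sqrt s\|Ra\|)$ gives the formula. ∎

#### 4.4.1 Comment: The range of validity of (1.1)

For $c\le c_*$ and $g=1$, part (a) is the bound (1.1), apart from the factor $\theta$, which tends to 1 as $k/d\to0$. For every $c>c_*$, part (b) shows that (1.1) is false for signs once $k$, and then $d$, are large enough. It fails by a factor exponential in $k$.

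By Lemma 4.2, the same transition occurs for any covariance of large effective dimension $(\operatorname{tr}\Sigma)^2/\operatorname{tr}\Sigma^2$. The separation is then measured by $\|v\|/\sqrt{\operatorname{tr}\Sigma}$.

### 4.5 The required projected dimension and discussion

**Corollary 4.8.** *Take $m+1$ equally likely classes with common covariance and pairwise separations at least $c$. Let $s=\theta gc^2/4$. The average error of FLD after a sign projection is at most $\delta$ whenever*
$$k\ge\frac{\log(m/\delta)}{\min\big\{\tfrac12\log(1+s),\ \log2-\log(1+e^{-s})\big\}} .$$

*Proof.* Break ties by a random ordering of the classes. An error requires the true class to lose to one of its $m$ rivals. By Theorem 4.7(a), this has probability at most $mM(s)^k$. ∎

As $c\to\infty$, this requirement tends to $\log_2(m/\delta)$, whereas the one given by (1.1) tends to zero. The floor is real. If the means are equal multiples of distinct coordinate vectors, their projections take at most $2^k$ values. No classifier then has accuracy above $2^k/(m+1)$, however large the separation.

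Theorem 4.6 also applies outside classification. In the next statement, a rank-one $A$ gives the Johnson–Lindenstrauss map of [1], and a general $A$ gives the usual randomised trace estimator.

**Corollary 4.9.** *Let $A$ be positive semidefinite with trace 1, and let $X=\frac1k\sum_jr_j^TAr_j$. Then*
$$\Pr[X\le u]\le\begin{cases}(ue^{1-u})^{k/2},&\dfrac1{1+s_*}\le u\le1,\\[8pt] \big(u^u(2-u)^{2-u}\big)^{-k/2},&0<u\le\dfrac2{1+e^{s_*}}.\end{cases}$$
*In each range the exponent is the best possible uniformly over $A$ and $d$.*

*Proof.* By the spectral theorem, $r_j^TAr_j$ is a convex combination of variables $S_a^2$. Jensen's inequality and Theorem 4.6 give $\mathrm Ee^{-sr_j^TAr_j/2}\le M(s)$. Hence $\Pr[X\le u]\le(e^{su/2}M(s))^k$. Take $s=1/u-1\le s_*$ in the first range and $s=\log(2/u-1)\ge s_*$ in the second.

The resulting exponents are the Cramér rates of $\chi^2_k/k$ and of $2\,\mathrm{Binomial}(k,1/2)/k$. The first law is a limit of laws of $X$, and the second is attained. ∎

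The two endpoints are about $0.302$ and $0.18$. At $u=1/2$ the bound is about $e^{-0.097k}$, compared with $e^{-0.042k}$ in [1].

### 4.6 Numerical illustration

Table 2 lists the exponential rate at which the error falls with each projected dimension, in the limit of large $d$. The entries are evaluated from closed forms at $s=c^2/4$.

**Table 2: Error factor per projected dimension (smaller is better)**

| $c$ | Gaussian | Signs, 2 equal features | Signs, 4 equal features | Sparse entries of [1], 1 feature |
|---|---|---|---|---|
| 1 | 0.894 | 0.889 | 0.892 | 0.896 |
| 2 | 0.707 | 0.684 | 0.695 | 0.741 |
| 3 | 0.555 | 0.553 | 0.539 | 0.678 |
| 4 | 0.447 | 0.509 | 0.443 | 0.667 |
| 7 | 0.275 | 0.500 | 0.376 | 0.667 |

The effect is already large at small $k$. For $c=7$ and $k=10$, the bound (1.1) is below $2.5\times10^{-6}$. A sign matrix annihilates a difference in two equal features with probability $2^{-10}$. The error is then at least $4.8\times10^{-4}$, in every dimension $d\ge2$.

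### 4.7 Two extensions

#### 4.7.1 Differences spread over many features

Table 2 suggests that signs stay competitive for longer when no feature carries much of the mean difference. For even $n$, let $s_n$ be the largest $s$ such that
$$2^{-n}\sum_{j=0}^n\binom nj e^{-s(n-2j)^2/(2n)}\le(1+s)^{-1/2}.\tag{4.6}$$
The left side is $I(n,s)$. It is at least $2^{-n}\binom n{n/2}$, so $s_n$ is finite. Theorem 4.6 gives $s_n\ge s_2=s_*$.

**Theorem 4.10.** *Let $n$ be even. Then $L_a(s)\le G(s)$ holds for all unit vectors with $\max_ia_i^2\le1/n$ if and only if $s\le s_n$. The corresponding critical separation satisfies*
$$2\sqrt{s_n}=(1+o(1))\,\pi\sqrt{2n/\log n}\qquad(n\to\infty).$$

*Proof.* Lemma 4.5 gives the inequality at $s_n$, and Lemma 4.3 extends it to smaller $s$. For $s>s_n$ it fails at $n$ equal coordinates.

For the asymptotics, fix $\beta>0$ and let $\varepsilon=1/s=\beta(\log n)/n$. Then
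$$\frac{I(n,s)}{G(s)}=\frac{\int_{\mathbb R}\cos^n(x)\,e^{-n\varepsilon x^2/2}\,dx}{\int_{\mathbb R}e^{-n(1+\varepsilon)x^2/2}\,dx}.$$
Split the numerator into the intervals $|x-j\pi|<\pi/2$. Since $\log\cos x=-x^2/2-x^4/12+O(x^6)$, Laplace's method shows that the interval $j=0$ contributes $1-(1+o(1))/(4n)$ to the ratio. Each of $j=\pm1$ contributes $(1+o(1))\,n^{-\beta\pi^2/2}$.

The bound $\cos z\le e^{-z^2/2}$ on $|z|<\pi/2$ shows that interval $j$ contributes at most $n^{-\beta\pi^2j^2/(2+2\varepsilon)}$. So the intervals with $|j|\ge2$ are negligible beside $j=\pm1$.

Thus, for large $n$, (4.6) holds if $\beta>2/\pi^2$ and fails if $\beta<2/\pi^2$. By the first part, $s_n\sim\pi^2n/(2\log n)$. ∎

For example, the critical separation for $n=4$ is about $4.19$.

#### 4.7.2 Sparse and dithered entries

Here $L_a$ is defined with the stated entries in place of signs. Lemma 4.2 carries the conclusions over to FLD.

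**Proposition 4.11.**

*(a) Let the entries be $\pm p^{-1/2}$ with probability $p/2$ each and 0 otherwise, where $0<p\le1/3$. Then for every $s>0$,*
$$\sup_aL_a(s)=1-p+pe^{-s/(2p)}>G(s).$$

*(b) Let the entries be $(\xi+\tau Z)/\sqrt{1+\tau^2}$, with $\tau>0$. Then $L_a(s)\le G(s)$ for all $a$ and all $s$ if and only if $\tau^2\ge1/s_*$.*

*Proof.* (a) We use Bennett's argument [3]. Let $q$ be the quadratic that agrees with $e^{-su/2}$ at $u=0$ and is tangent to it at $u=1/p$. The exponential has positive second and negative third derivative. So $q$ has a positive leading coefficient and exceeds the exponential at every other $u\ge0$.

Consequently every $U\ge0$ with $\mathrm EU=1$ and $\mathrm EU^2\le1/p$ satisfies
$$\mathrm Ee^{-sU/2}\le\mathrm Eq(U)\le1-p+pe^{-s/(2p)} .$$
This applies to $U=S_a^2$, since $\mathrm ES_a^4=3+(1/p-3)\sum_ia_i^4\le1/p$. Equality holds at a coordinate vector. It also applies to $U=Z^2$, with strict inequality.

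(b) Use (4.2) with $\sigma/\lambda=\tau$. As $s_0$ ranges over $(0,\infty)$, the parameter $s$ there ranges over $(0,1/\tau^2)$. By Theorem 4.6, the ratio in (4.2) is always at most 1 exactly when $1/\tau^2\le s_*$. ∎

Achlioptas's sparse entries ($p=1/3$), plain signs and sufficiently dithered signs all have moment generating functions dominated by the standard Gaussian one. Their critical separations are $0$, $c_*$ and $\infty$ respectively.

## 5. CONCLUSIONS

In high dimensions, random signs match Gaussian projections for FLD up to separation $c_*\approx3.04$. Beyond it, the worst case is a difference in two features, and in that case each projected dimension reduces the error by a factor of less than two in the long run. Spreading the difference over $n$ features delays the transition to a separation of order $\sqrt{n/\log n}$. Gaussian dither of variance $1/s_*\approx0.433$ removes it.

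Three questions remain open. We have not found the extremal vectors for sparse entries with $1/3<p<1$. Corollary 4.9 leaves the optimal exponent undetermined for $u$ between about $0.18$ and $0.30$. Finally, our results treat the class means as given, and we do not know how estimating them from a small sample moves the transition.

## 7. APPENDIX

*Proof of Lemma 4.5.* Let $\varepsilon=1/s\le4/9$. On $[0,\infty)$ define
$$f(x)=|\cos x|\,e^{-\varepsilon x^2/2},\qquad f_0(x)=e^{-(1+\varepsilon)x^2/2}.$$
A change of variable gives
$$I(p,s)-G(s)=\sqrt{\frac{2p}{\pi s}}\;D(p),\qquad D(p)=\int_0^\infty(f^p-f_0^p)\,dx .$$

Write $V(x)=-2\log|\cos x|$. For $r>0$, let $F(r)$ be the measure of
$$A_r=\{x\ge0:f(x)\ge f_0(r)\}=\{x\ge0:V(x)+\varepsilon x^2\le(1+\varepsilon)r^2\}.$$
The function $F$ is nondecreasing. It is continuous, because the level sets of $f$ have measure zero. We claim that for some $r_0\ge0$,
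$$F(r)\le r\ \text{ for }r<r_0,\qquad F(r)\ge r\ \text{ for }r>r_0.\tag{7.1}$$

The lemma follows from (7.1) as in [12]. The layer-cake formula gives
$$D(p)=p(1+\varepsilon)\int_0^\infty(F(r)-r)\,r f_0(r)^p\,dr .$$
Since $f_0$ is decreasing, (7.1) implies, for $p\ge n$,
$$D(p)/p\le f_0(r_0)^{p-n}D(n)/n\le0 .$$
It remains to prove (7.1).

**Step 1.** *$F(r)\ge r$ for $r\ge\pi/2$, strictly at $r=\pi/2$.* A sufficient condition for $x\in A_r$ is
$$V(x)+\tfrac49(x^2-r^2)_+\le r^2.\tag{7.2}$$
The left side is convex in $x$ between consecutive zeros of the cosine. On any interval there, it is enough to check the endpoints.

At $r=\pi/2$ we have $r^2>2.46$. The left side of (7.2) is zero at $x=0$ and equals $V(2\pi/5)<2.35$ at $x=2\pi/5$. It is below $2.24$ at both $x=2\pi/3$ and $x=5\pi/6$. So
$$F(\pi/2)\ge2\pi/5+\pi/6=17\pi/30 .$$

At $r=17\pi/30$ we have $r^2>3.16$, and the left side of (7.2) is below $2.98$ at $x=\pi$. So $A_r$ contains $[0,2\pi/5]$ and $[2\pi/3,\pi]$, and $F(17\pi/30)\ge11\pi/15$. By monotonicity, $F(r)\ge r$ on $[\pi/2,11\pi/15]$.

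For $r\ge11\pi/15$ we have $\frac49r^2>2.35$. Then (7.2) holds for every $x\le3r/2$ within $2\pi/5$ of a multiple of $\pi$, because its left side is at most $\frac49r^2+\frac59r^2$. Such points fill at least two thirds of any interval $[0,\ell]$, the worst case being $\ell=3\pi/5$. So $F(r)\ge r$ here too.

**Step 2.** *At every zero in $(0,\pi/2)$, $F(r)-r$ passes strictly from negative to positive.* Let $r$ be such a zero. The set $A_r\cap[0,\pi/2)$ is an interval $[0,x_1]$. On $(0,\pi/2)$ the ratio $V(x)/x^2$ increases from 1, because the power series of $V'=2\tan$ has nonnegative coefficients. Hence
$$V(r)>r^2,\qquad V(4r/5)\le\frac{V(2\pi/5)}{(\pi/2)^2}\,r^2<r^2,$$
and so $4r/5\le x_1<r$.

Since $F(r)=r$, the part of $A_r$ beyond $\pi/2$ has measure in $(0,r/5]$. We also have $f(x-\pi)\ge f(x)$ for $x\ge\pi$, so $A_r$ meets $(\pi/2,3\pi/2)$ in positive measure. The function $H(x)=V(x)+\varepsilon x^2$ is strictly convex there. The intersection is therefore an interval $[x_-,x_+]$, of length $w\in(0,r/5]$, with $H'(x_-)<0<H'(x_+)$.

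On this interval $x>r$, so $V(x)\le r^2$ and
$$H''=2e^{V}+2\varepsilon\le2(1+\varepsilon)e^{r^2}.$$
Differentiating $H(x_\pm)=(1+\varepsilon)r^2$ with respect to $r$ gives
$$\frac{dw}{dr}=2(1+\varepsilon)r\left(\frac1{H'(x_+)}+\frac1{|H'(x_-)|}\right)\ge\frac{8(1+\varepsilon)r}{H'(x_+)-H'(x_-)}\ge\frac{4re^{-r^2}}{w}\ge20e^{-\pi^2/4}>1 .$$
The measure of the rest of $A_r$ is nondecreasing in $r$. This proves Step 2.

A continuous function on an interval, all of whose zeros are strict upward crossings, has at most one zero. Steps 1 and 2 therefore give (7.1). ∎
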